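# A Short Convergence Proof for Adaptive Stochastic Gradient Descent in Convex and Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Tang and Li proposed a step size built from the first two moments of the stochastic gradient and stated $1/T$ bounds for the resulting methods, AdaSGD and AdaSGDM. We derive their convex theorem and both of their non-convex theorems, for every momentum parameter, from one deterministic inequality. Its proof expands a smooth function at the current iterate toward the next and the previous iterate, adds the two expansions, and telescopes. We also make the statements precise. The bounds hold in expectation, and their constants depend on the noise along the trajectory. The step-size range named in the original convex proof is too wide for large momentum, and ours has the optimal order.

**Keywords:** stochastic gradient descent; adaptive step size; heavy-ball momentum; convex optimization; non-convex optimization

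## 1. Introduction

Stochastic gradient descent [1] is often combined with heavy-ball momentum [2] and with a step size chosen during the run. Momentum couples each iterate to all earlier gradients, and an adaptive step need be neither deterministic nor monotone, so the combination is awkward to analyze. Chen, Tang and Li [3] studied one such rule. Their main result (Theorem 1 in [3]) says that, for smooth convex $f$ and suitably chosen step parameters, the averaged iterate satisfies

$$f(\bar x_T)-f(x^*)\le \frac{1}{T+1}\,\frac{1-\beta}{2C}\,\|x_0-x^*\|^2, \tag{1}$$

where $\beta\in[0,1)$ is the momentum and $C>0$. Their Theorems 2 and 3 bound the gradient for non-convex $f$. The three results have separate proofs, supported by three lemmas.

The usual tool for such results is the auxiliary sequence $x_k+\frac{\beta}{1-\beta}(x_k-x_{k-1})$ of Ghadimi, Feyzmahdavian and Johansson [4]. It is used for stochastic gradients in [3,5,6], and in moving-average form in [7]. In the convex case it produces terms $\eta_k(f(x_k)-f(x_{k-1}))$, which do not telescope when the step $\eta_k$ fluctuates. Accordingly, the analysis of Polyak steps in [8] either restricts $\beta$ or makes the steps decrease.

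The closest work to ours is by Zhang, Shi and Gu [9], who treat non-monotone Polyak and Armijo steps for every $\beta$. They unroll the momentum and prove two decoupling lemmas with nested geometric sums, one for convex and one for non-convex objectives. Our Lemma 1 can be viewed as a common, summed counterpart of those two lemmas. For the squared distance to a solution, its one-step form is the second-order difference relation familiar from Alvarez and Attouch [10]. Our simplification is to write that relation for an arbitrary smooth function and to sum it to infinity with the gradients switched off after time $T$. The rates then follow without an auxiliary sequence, unrolling or double sums.

The contributions are as follows:

- One short lemma gives the convex bound (1), in expectation and for every $\beta\in[0,1)$, and also both non-convex bounds (Theorems 1 and 2).
- The statements in [3] leave the step ranges and constants unspecified, but the proofs name particular ones. We recover these in the non-convex case, and in the convex case when $\beta\le1/3$ or the steps are non-increasing (Corollaries 1 and 2). Without some restriction, the convex range named in [3] is invalid (Section 4.2).

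Section 2 fixes the setting and Section 3 contains the proofs. Section 4 gives two examples that delimit the statement and are not used in the proofs. Section 5 concludes.

## 2. Problem Statement

We minimize $f:\mathbb R^d\to\mathbb R$ under the assumptions of [3]. The starting point $x_0$ is fixed; if it is random, condition on it. Write $g_k=g(x_k,\xi_k)$ for the stochastic gradient and $E_k$ for expectation given $\xi_0,\dots,\xi_{k-1}$.

**Assumption 1.** *The function $f$ has an $L$-Lipschitz gradient, and $f^*=\inf f$ is finite.*

**Assumption 2.** *For every $k$, $E_k[g_k]=\nabla f(x_k)$ and $E_k\|g_k-\nabla f(x_k)\|^2\le\sigma^2<\infty$.*

The only optimization result we quote is the descent inequality ([11], Lemma 1.2.3): if $\nabla\Phi$ is $M$-Lipschitz, then

$$\Phi(y)-\Phi(x)\le\langle\nabla\Phi(x),y-x\rangle+\tfrac M2\|y-x\|^2\quad\text{for all }x,y. \tag{2}$$

### 2.1. The Adaptive Step Size

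Let $a_k=\|\nabla f(x_k)\|$ and $s_k=(E_k\|g_k\|^2)^{1/2}$. The step size of [3] is

$$\eta_k=\delta_k\,\frac{a_k}{s_k-a_k},$$

where $\delta_k>0$ is chosen before $\xi_k$ is drawn. As in [3], we suppose $0<a_k<s_k$, so that the step is defined and positive. Put $b_k=\eta_k+\delta_k$. Clearing the denominator gives $\eta_ks_k=b_ka_k$, that is,

$$E_k\|\eta_kg_k\|^2=b_k^2a_k^2. \tag{3}$$

The constants in [3] are written using positive quantities $C_{1k}\le a_k/(s_k-a_k)$ and $C_{2k}\ge s_k/(s_k-a_k)$. In our notation,

$$\delta_kC_{1k}\le\eta_k,\qquad b_k\le\delta_kC_{2k}. \tag{4}$$

### 2.2. The Iteration with Momentum

Starting from $x_{-1}=x_0$, the method is

$$x_{k+1}=x_k+\beta(x_k-x_{k-1})-\eta_kg_k .$$

It is called AdaSGD when $\beta=0$ and AdaSGDM when $0<\beta<1$. Define

$$\theta=\frac{1+\beta}{2(1-\beta)^2},\qquad w_k=\eta_k-\theta Lb_k^2 .$$

Our step condition is $w_k>0$. It can always be met, since it is equivalent to

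$$0<\delta_k<\frac{a_k(s_k-a_k)}{\theta Ls_k^2}. \tag{5}$$

Each step condition in this paper implies $Lb_k^2\le2\eta_k\le2b_k$, so $b_k\le2/L$. By (3), Assumption 1 and induction, every $x_k$ is then square integrable. This justifies the expectations taken below.

## 3. Convergence Analysis

We first prove a lemma that involves neither randomness nor convexity. Section 3.1 applies it to the squared distance to a minimizer, and Section 3.2 applies it to $f-f^*$.

**Lemma 1.** *Let $\Phi\ge0$ have an $M$-Lipschitz gradient. Let $u_0,\dots,u_T$ be arbitrary vectors, put $u_k=0$ for $k>T$, and let $x_{k+1}=x_k+\beta(x_k-x_{k-1})-u_k$ with $x_{-1}=x_0$. Write $v_k=x_k-x_{k-1}$ and $V=\sum_{k\ge0}\|v_k\|^2$. Then*

$$\sum_{k=0}^T\langle\nabla\Phi(x_k),u_k\rangle\le(1-\beta)\Phi(x_0)+\frac{M(1+\beta)}2V,
\qquad V\le\frac1{(1-\beta)^2}\sum_{k=0}^T\|u_k\|^2. \tag{6}$$

**Proof.** We have $v_0=0$ and $v_{k+1}=\beta v_k-u_k$. After time $T$ the $v_k$ decay geometrically, so $V$ is finite and $x_k$ has a limit $x_\infty$. The triangle inequality in $\ell^2$ gives $\sqrt V\le\beta\sqrt V+(\sum_k\|u_k\|^2)^{1/2}$, which is the second claim.

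Apply (2) at $x_k$ toward each of its neighbors:

$$\begin{aligned}
\Phi(x_{k+1})-\Phi(x_k)&\le\langle\nabla\Phi(x_k),v_{k+1}\rangle+\tfrac M2\|v_{k+1}\|^2,\\
\Phi(x_{k-1})-\Phi(x_k)&\le-\langle\nabla\Phi(x_k),v_k\rangle+\tfrac M2\|v_k\|^2 .
\end{aligned}$$

Add $\beta$ times the second line to the first, use $v_{k+1}-\beta v_k=-u_k$, and sum over $k\ge0$:

$$(1-\beta)\big(\Phi(x_\infty)-\Phi(x_0)\big)\le-\sum_{k=0}^T\langle\nabla\Phi(x_k),u_k\rangle+\frac{M(1+\beta)}2V .$$

Since $\Phi(x_\infty)\ge0$, the first claim follows. □

From now on $u_k=\eta_kg_k$ for $k\le T$, so that $x_0,\dots,x_T$ are the iterates of the method. Taking expectations in (6), with $E_k[u_k]=\eta_k\nabla f(x_k)$ and (3), gives

$$E\sum_{k=0}^T\Big(\eta_k\langle\nabla\Phi(x_k),\nabla f(x_k)\rangle-\theta Mb_k^2a_k^2\Big)\le(1-\beta)\Phi(x_0). \tag{7}$$

### 3.1. Convergence Rates for Convex Functions

In this subsection $f$ is convex with a minimizer $x^*$. Put $R=\|x_0-x^*\|$, $\Delta_k=f(x_k)-f^*$ and $\bar x_T=\frac1{T+1}\sum_{k=0}^Tx_k$. This is the average used in the proof in [3]; the statement there misprints the lower index as $1$.

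**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\beta\in[0,1)$, and choose $\delta_0,\dots,\delta_T$ as in (5). With $C=\min_{0\le k\le T}w_k>0$,*

$$E\big[C\,(f(\bar x_T)-f^*)\big]\le\frac1{T+1}\,E\sum_{k=0}^Tw_k\Delta_k\le\frac{(1-\beta)R^2}{2(T+1)} . \tag{8}$$

*In particular, (1) holds in expectation with any deterministic positive lower bound for $w_0,\dots,w_T$ as its constant.*

**Proof.** Let $G=\nabla f(x_k)$ and $D_k=\langle G,x_k-x^*\rangle$. We use two standard inequalities,

$$\Delta_k\le D_k,\qquad a_k^2\le LD_k. \tag{9}$$

The first is convexity. The second follows from convexity and two uses of (2):

$$f(x_k)-D_k+\frac{a_k^2}L\le f\Big(x^*+\frac GL\Big)\le f^*+\frac{a_k^2}{2L}\le f\Big(x_k-\frac GL\Big)+\frac{a_k^2}{2L}\le f(x_k).$$

Now take $\Phi(x)=\frac12\|x-x^*\|^2$ and $M=1$ in (7). The $k$th summand is

$$\eta_kD_k-\theta b_k^2a_k^2\ \ge\ w_kD_k\ \ge\ w_k\Delta_k .$$

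This proves the second inequality in (8). The first is Jensen's inequality. □

This completes the proof of the main theorem. The rest of the subsection compares its form and constants with those of [3].

**Remark 1.** In [3], too, $C$ is a minimum along the random trajectory, which is why it appears inside the expectation in (8). The printed inequality (1) has no expectation, and that form follows with high probability. If (5) holds for all $k$, monotone convergence and Markov's inequality give $\sum_{k\ge0}w_k\Delta_k\le(1-\beta)R^2/(2p)$ with probability at least $1-p$. On that event, (1) holds for all $T$ at once, with constant $pC$.

**Remark 2.** The midpoint of the interval (5) maximizes $w_k$ and gives $w_k=a_k^2/(4\theta Ls_k^2)$. Under the strong growth condition $s_k^2\le\rho a_k^2$ (cf. [12]), this choice yields

$$E f(\bar x_T)-f^*\le\frac{1+\beta}{1-\beta}\,\frac{\rho LR^2}{T+1}.$$

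Without such a condition, both our constant and that of [3] may decay with $T$. Section 4.1 shows that no constant depending only on $L$, $\sigma$ and $\beta$ is possible.

The proof in [3] names the range $\omega_k>0$ and the constant $\min_k\omega_k$, where

$$\omega_k=(1-\beta)\delta_kC_{1k}-L\delta_k^2C_{2k}^2 .$$

Its display (12) lowers the coefficients of two quantities that can be negative when $\beta>0$, one of them being $f(x_k)-f(x_{k-1})$. These steps are justified when $\beta=0$, or when $\eta_k=\delta_kC_{1k}$ is constant. The next result includes both cases.

**Corollary 1.** *Let Assumptions 1 and 2 hold and let $\omega_0,\dots,\omega_T>0$. Suppose that $\beta\le1/3$, or that $\eta_0\ge\dots\ge\eta_T$ almost surely. Then (8) holds with $\omega_k$ in place of $w_k$ and $C=\min_k\omega_k$.*

**Proof.** By (4), $0<\omega_k\le(1-\beta)\eta_k-Lb_k^2$. If $\beta\le1/3$, then $\theta\le1/(1-\beta)$, so $w_k\ge\omega_k/(1-\beta)\ge\omega_k$ and Theorem 1 applies.

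For non-increasing steps we evaluate $V$ exactly. Squaring $v_{k+1}=\beta v_k-u_k$ and summing gives

$$(1-\beta^2)V=\sum_{k=0}^T\big(\|u_k\|^2-2\beta\langle u_k,v_k\rangle\big). \tag{10}$$

The cross terms telescope, as in [4]. For $k\ge1$, convexity gives

$$-E_k\langle u_k,v_k\rangle\le\eta_k(\Delta_{k-1}-\Delta_k)\le\eta_{k-1}\Delta_{k-1}-\eta_k\Delta_k .$$

These sum to at most $\eta_0\Delta_0\le(1-\beta)R^2/2$, because $\Delta_0\le LR^2/2$ and $L\eta_0^2\le Lb_0^2<(1-\beta)\eta_0$. The first inequality of (6), with $\Phi=\frac12\|\cdot-x^*\|^2$, therefore gives

$$E\sum_{k=0}^T\Big(\eta_kD_k-\frac{b_k^2a_k^2}{2(1-\beta)}\Big)\le\frac{(1-\beta)R^2}2+\frac{\beta R^2}2=\frac{R^2}2 .$$

By (9), the $k$th summand is at least $\omega_k\Delta_k/(1-\beta)$. Jensen's inequality finishes the proof. □

### 3.2. Convergence Rates for Non-Convex Functions

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\beta\in[0,1)$, and choose $\delta_0,\dots,\delta_T$ as in (5). Then*

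$$E\sum_{k=0}^Tw_k\|\nabla f(x_k)\|^2\le(1-\beta)(f(x_0)-f^*).$$

*In particular, if all $w_k\ge C$ for a number $C>0$, then for every nonempty $I\subseteq\{0,\dots,T\}$,*

$$\min_{k\in I}E\|\nabla f(x_k)\|^2\le\frac{(1-\beta)(f(x_0)-f^*)}{C\,|I|}.$$

**Proof.** Take $\Phi=f-f^*$ and $M=L$ in (7). □

The case $\beta=0$, $I=\{1,\dots,T\}$ is Theorem 2 of [3], in expectation. Here $w_k\ge\delta_kC_{1k}-\frac L2\delta_k^2C_{2k}^2$ by (4), so the range and constant of [3] are included. (The factor $L/2$ appears in the derivation there but is dropped in the definition of $\hat C$.)

The case $I=\{0,\dots,T-1\}$ is Theorem 3 of [3]. The proof there names the constant $\min_{k<T}(c_k-d_k)$ and a range on which $c_k>d_k$, where

$$c_k-d_k=\frac{\delta_kC_{1k}}{1-\beta}-\frac{L\delta_k^2C_{2k}^2\,(2+\beta^2S_k)}{2(1-\beta)^2},\qquad S_k=\sum_{i=k}^{T-1}\Gamma_i\beta^{i-k},\qquad\Gamma_i=\sum_{j=0}^i\beta^j .$$

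These horizon-dependent values also follow from Lemma 1.

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $c_k>d_k$ for $k<T$. Then*

$$E\sum_{k<T}(c_k-d_k)\|\nabla f(x_k)\|^2\le f(x_0)-f^*.$$

**Proof.** Use Lemma 1 with horizon $T-1$. Substitute $v_k=-\sum_{j<k}\beta^{k-1-j}u_j$ into the algebraic identity (10), and use $2\langle u_j,u_k\rangle\le\|u_j\|^2+\|u_k\|^2$:

$$(1-\beta^2)V=\sum_{j,k<T}\beta^{|j-k|}\langle u_j,u_k\rangle\le\sum_{k<T}(\Gamma_k+\Gamma_{T-1-k}-1)\|u_k\|^2 .$$

Let $H=1/(1-\beta)$. The function $3+\beta^2AB-A-B$ is affine in each variable. At the corners of $[1,H]^2$ it takes the values $1+\beta^2$, $1-\beta$ and $(H-2)^2$, so it is nonnegative on that square. Since $S_k\ge\Gamma_k\Gamma_{T-1-k}$, it follows that

$$\Gamma_k+\Gamma_{T-1-k}-1\le2+\beta^2S_k.$$

Insert the resulting bound on $V$ into the first inequality of (6) with $\Phi=f-f^*$. Take expectations, apply (3) and (4), and divide by $1-\beta$. □

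## 4. Examples

We give two analytic examples. They show that the stronger readings of (1) set aside above are false.

### 4.1. Dependence of the Constant on the Noise

The following is a version of the classical $1/\sqrt T$ lower bound [13]. Fix $T\ge1$ and let $\lambda=T^{-1/2}$. On $\mathbb R^{n+1}$, with orthonormal basis $e_0,\dots,e_n$, take

$$f(x)=\tfrac\lambda2\|x\|^2,\qquad x_0=e_0,\qquad g_k=\lambda x_k+\xi_k,$$

with the $\xi_k$ independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$. The assumptions hold with $L=\sigma=1$, and $R=1$.

For large $n$, the vectors $\xi_0,\dots,\xi_{T-1}$ are mutually orthogonal with probability at least $1/2$. On this event $y=e_0-\lambda\sum_{k<T}\xi_k$ satisfies $\|y\|^2=2$ and $\langle y,g_k\rangle=\lambda(\langle y,x_k\rangle-1)$ for $k<T$. By induction, $\langle y,x_k\rangle=1$ for all $k\le T$, whatever the steps and momentum. Hence $\|\bar x_T\|^2\ge1/2$ on this event, and

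$$Ef(\bar x_T)\ge\frac1{8\sqrt T}.$$

Thus no choice of $\delta_k$ gives (1) with $C$ depending only on $L$, $\sigma$ and $\beta$.

### 4.2. Dependence of the Step Range on the Momentum

Let $f(x)=x^2/2$ for $|x|\le1$ and $f(x)=|x|-1/2$ otherwise. Let $g_k=\xi_kf'(x_k)$, where the independent $\xi_k$ equal $9$ with probability $1/9$ and $0$ otherwise. The assumptions hold with $L=1$ and $\sigma^2=8$. Since $s_k=3a_k$, we may take $C_{1k}=1/2$ and $C_{2k}=3/2$, and then

$$\eta_k=\delta_k/2,\qquad b_k=3\eta_k,\qquad\omega_k=\eta_k(1-\beta-9\eta_k).$$

For every $T$, the iterates stay at $x_0$ up to time $T$ with positive probability. So even with constant steps, (1) cannot hold almost surely for all $T$ with $C=\min_k\omega_k$.

With varying steps, it can fail in expectation as well. The mechanism is parametric resonance, which Banman et al. [14] identified for momentum methods under covariate shift.

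**Proposition 1.** *For this problem there are $\beta$ arbitrarily close to $1$ and deterministic periodic parameters $\delta_k$ such that $\inf_k\omega_k>0$, but*

$$\sup_{T\ge0,\ x_0\ne0}\frac{(T+1)\,Ef(\bar x_T)}{x_0^2}=\infty .$$

**Proof.** For a rational $\varepsilon\in(0,1)$ and an integer $N\ge1$, set

$$h=\frac\pi{4N},\qquad\beta=1-\varepsilon h,\qquad\eta_k=q_kh^2,$$

where $q_k$ equals $4$ for $N$ steps, then $1$ for $2N$ steps, periodically. If $36h<\varepsilon$, then $\omega_k\ge h^3(\varepsilon-36h)>0$.

Define $m_{-1}=m_0=1$ and $m_{k+1}=m_k+\beta(m_k-m_{k-1})-\eta_km_k$, and put $n_k=(m_k-m_{k-1})/h$. One step multiplies $(m_k,n_k)^\top$ by $I+hJ_{q_k}+O(h^2)$, where

$$J_q=\begin{pmatrix}0&1\\-q&-\varepsilon\end{pmatrix}.$$

As $N\to\infty$, the matrix $P$ of one period tends to $e^{\pi J_1/2}e^{\pi J_4/4}$. At $\varepsilon=0$ this limit is

$$\begin{pmatrix}0&1\\-1&0\end{pmatrix}\begin{pmatrix}0&1/2\\-2&0\end{pmatrix}=\begin{pmatrix}-2&0\\0&-1/2\end{pmatrix}.$$

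Fix $\varepsilon$ so small that, for all large $N$, every entry of $P$ is within $1/4$ of the corresponding entry of this matrix. Then $P$ preserves the cone $|n|\le|m|$ and multiplies $|m|$ by at least $3/2$ on it. Hence $|m_{3Nj}|\ge(3/2)^j$, and so $(\sum_{k\le T}m_k)^2/(T+1)$ is unbounded in $T$.

Given $T$, take $x_0\ne0$ so small that $x_0,\dots,x_T$ lie in $[-1,1]$ for every outcome. Each $x_k/x_0$ is then a polynomial in $h$ with rational coefficients and constant term $1$. It is nonzero because $h$ is transcendental, so the step rule is defined. The recursion is linear on $[-1,1]$, so $Ex_k=m_kx_0$. Jensen's inequality gives

$$\frac{(T+1)\,Ef(\bar x_T)}{x_0^2}\ge\frac{(\sum_{k\le T}m_k)^2}{2(T+1)},$$

which is unbounded. □

In this example $Lb_k^2/\eta_k\le36\varepsilon^{-2}(1-\beta)^2$, with $\varepsilon$ fixed as $\beta\to1$. Hence the factor $\theta$ in Theorem 1 cannot be replaced by one of order $o((1-\beta)^{-2})$.

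## 5. Conclusions and Future Work

The convex and non-convex bounds for AdaSGD and AdaSGDM are the cases $\Phi=\frac12\|\cdot-x^*\|^2$ and $\Phi=f-f^*$ of a single inequality. They hold for every $\beta\in[0,1)$ and for random, non-monotone steps satisfying (5). The wider convex range named in the proof in [3] is valid for non-increasing steps. For arbitrary steps, that range is valid when $\beta\le1/3$ and fails for some $\beta$ near $1$. We have not determined the exact set of $\beta$ for which it is valid, nor the best numerical factor in (5).
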